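\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cW}{{\cal W}}
\newcommand{\cWor}{\cW_{\mathrm{or}}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand*{\defeq}{\stackrel{\textup{def}}{=}}
\newcommand{\qed}{\hfill\rule{7pt}{7pt} \medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\bf A short proof that dropout needs negative weights \\ in deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Helmbold and Long's theorem that, in sufficiently wide
networks of rectified linear units, minimizing the dropout criterion on a
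monotone two-example data set requires negative weights. With $K$ inputs, copies
of a single hidden node bring the criterion arbitrarily close to
$\frac{1}{2(2^K+1)}$. A short induction and one use of the Cauchy--Schwarz
inequality show that non-negative weights cannot bring it below
$\frac{1}{2(K+2)}$. This handles all $K \geq 2$ at once, where the original
analysis had one argument for $K>18$ and another for $K=2$. As a supplement, we
apply the same ideas at every layer to remove the assumption on the width when
$K \geq 4$.
\end{abstract}

\section{Introduction}
\label{s:intro}

Dropout \cite{HSKSS12,SriEtAl14} trains a neural network while silencing a fresh
random subset of its nodes at each step. It was introduced to keep nodes from
co-adapting: a node cannot count on a partner that may be absent. Helmbold and
Long \cite{HL18} found that dropout can also make weights work against one
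another. They considered data in which the all-zeros input has label $0$ and the
all-ones input has label $1$. Averaging the inputs fits this data perfectly. Yet
they proved that, in a wide enough network of rectified linear units with the
square loss, \emph{every} minimizer of the dropout criterion has a negative
weight. Their Theorem~8 treats networks with $K>18$ inputs, and their Theorem~17
treats $K=2$.

In this work we give a simpler proof. We keep their plan, which is to compare one
explicit network with a lower bound for all networks with non-negative weights,
and we replace both halves of the argument.

\begin{itemize}
\item Our explicit network repeats one node throughout its first hidden layer. The
node tests whether all of the inputs are zero.
\item Our lower bound averages one pointwise inequality and applies
Cauchy--Schwarz. It needs no tail estimate and no conditioning on the number of
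kept inputs, and it gives the best constant that is valid for all widths.
\item Together these prove both theorems of \cite{HL18} mentioned above, for all
$K \geq 2$, with an explicit width and no divisibility assumptions.
\end{itemize}

The whole proof is in Section~\ref{s:basic}, and it uses no result from
\cite{HL18}.

\subsection*{Related work}

The proof of Helmbold and Long \cite{HL18} is the only earlier one that we know.
Their network is built from blocks of $K$ nodes that locate the first non-zero
input. For the lower bound, they show that non-negative weights yield a
supermodular function, and use a coupling to deduce that the mean output is convex
in the number of kept inputs. They then combine a lower bound on binomial tails
with estimates at $K/2 \pm \sqrt{K}/4$ to reach $\frac{1}{36K}$ when $K>18$. The
case $K=2$ is settled by a separate constrained quadratic minimization. Besides
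their overall plan, we borrow their way of passing a value through layers of
identical nodes, so that dropout multiplies it by a product of binomial variables.

Our other ingredients also have antecedents. Computing OR from the node
$\max(0,1-\sum_i x_i)$ is folklore (see, e.g., \cite{GK26}). The pointwise
inequality, Lemma~\ref{l:differences}, is a reversed form of the inequality that
defines the self-bounding functions of Boucheron, et al \cite{BLM00}. It could be
derived from the supermodularity in \cite[Lemma~12]{HL18} by telescoping, as
Vondr\'ak \cite{Von10} does for submodular functions, but it has a quicker direct
proof. The way that we average it follows the standard analysis of the total
influence of a monotone Boolean function \cite[Chapter~2]{OD14}.

Networks with non-negative weights have also been studied apart from dropout.
Mikulincer and Reichman \cite{MR22} examined their power to approximate monotone
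functions, and Bakaev, et al \cite{BBHRY25} showed that, with rectified linear
units, they cannot approximate the maximum of two numbers.

Section~\ref{s:prelim} sets up the model. Section~\ref{s:basic} proves the
theorem, and Sections~\ref{s:narrow} and~\ref{s:general} extend it to narrow
networks and to other dropout probabilities. Section~\ref{s:conclusions}
concludes.

\section{Preliminaries}
\label{s:prelim}

We use the model of \cite{HL18}. A \underline{\em network} $\cW$ has $K$ input
nodes, followed by $d-1 \geq 1$ hidden layers of $n$ nodes each, followed by one
output node. Consecutive layers are fully connected. The
\underline{\em activation} of a node is a weighted sum of the values on the
previous layer, plus a bias. Hidden nodes apply $\sigma(z) = \max(0,z)$ to their
activations, and the output node returns its activation unchanged. (The standard
architecture of \cite{HL18} adds arithmetic conditions on $K$ and $n$, which we do
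not need.) A network is \underline{\em non-negative} if all of its weights are
non-negative; its biases may have either sign.

Under \underline{\em dropout}, the value of each input and hidden node is
independently multiplied by $0$ (the node is dropped) or by $2$ (it is kept), each
with probability $1/2$. The \underline{\em dropout criterion} $J_D(\cW)$ is the
expected square loss, over both the dropout and a random example. Our examples
always come from the distribution $P_{({\bf 1},1)}$, under which $((0,\ldots,0),0)$
and $((1,\ldots,1),1)$ each have probability $1/2$.

\begin{definition}
For $A \subseteq \{1,\ldots,K\}$, let \underline{$Y(A)$} be the output of $\cW$ on
the all-ones input when $A$ is the set of kept input nodes. This is a random
variable, determined by the dropout at the hidden nodes. Let \underline{$S$} be a
uniformly random subset of $\{1,\ldots,K\}$, independent of that dropout.
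\end{definition}

Presenting the all-zeros input has the same effect as dropping every input, so
\begin{equation}
\label{e:criterion}
2 J_D(\cW) = \E \left[ Y(\emptyset)^2 + (Y(S)-1)^2 \right].
\end{equation}

\section{Negative weights for monotone data}
\label{s:negative}

\subsection{The basic case -- wide networks}
\label{s:basic}

Equation~(\ref{e:criterion}) rewards a network for computing the OR of its inputs.
This is easy with negative weights, and we will see that a non-negative network
must do noticeably worse.

\begin{theorem}
\label{t:main}
If $K \geq 2$, $d \geq 2$ and $n \geq 5(K+2)(d-1)$, then every minimizer of the
dropout criterion for $P_{({\bf 1},1)}$ has a negative weight.
\end{theorem}

We begin with the explicit network $\cWor$. Every node in its first hidden layer
computes $\sigma(1 - x_1 - \cdots - x_K)$. Every later hidden node has weights
$1/n$ and bias $0$. The output node has weights $-c/n$ and bias $1$, where
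\[
c \defeq \frac{1}{(1+2^{-K})\, m}
\qquad \mbox{and} \qquad
m \defeq \left( 1 + \frac1n \right)^{d-1}.
\]

\begin{lemma}
\label{l:upper}
$\displaystyle 2 J_D(\cWor) = 1 - c < \frac{1}{2^K+1} + \frac{d-1}{n}$.
\end{lemma}
{\bf Proof:} The nodes of the first hidden layer all compute $1$ if no input is
kept, and $0$ otherwise. So, if $k_j$ nodes are kept in hidden layer $j$,
\[
Y(A) = 1 - c Z \, \ind_{A = \emptyset},
\qquad \mbox{where} \qquad
Z \defeq \prod_{j=1}^{d-1} \frac{2 k_j}{n}.
\]
The factors of $Z$ are independent, with mean $1$ and variance $1/n$, so
$\E[Z]=1$ and $\E[Z^2]=m$. By (\ref{e:criterion}),
\[
2 J_D(\cWor) = (1 - 2c + c^2 m) + 2^{-K} c^2 m = 1 - c.
\]
Finally,
$c = \left(1 - \frac{1}{2^K+1}\right)\left(1 - \frac{1}{n+1}\right)^{d-1}
\geq 1 - \frac{1}{2^K+1} - \frac{d-1}{n+1}$.
\qed

For the lower bound we need one fact about non-negative networks: removing all of
the inputs together lowers the output by at most the sum of the effects of
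removing each one alone.

\begin{lemma}
\label{l:differences}
If $\cW$ is non-negative then, for every set $A$ and every outcome of the dropout
at the hidden nodes,
\[
Y(A) - Y(\emptyset) \leq \sum_{i \in A} \bigl( Y(A) - Y(A \setminus \{i\}) \bigr).
\]
\end{lemma}
{\bf Proof:} View each value or activation $u$ in the network as a function of the
set of kept inputs, and put $\delta = u(A) - u(\emptyset)$ and
$\delta_i = u(A) - u(A \setminus \{i\})$. These differences are non-negative,
since the weights are non-negative and $\sigma$ is non-decreasing. We follow the
inequality $\delta \leq \sum_{i \in A} \delta_i$ from the inputs to the output.

At an input node it is an equality. It is preserved by adding a bias and by taking
non-negative linear combinations, which includes multiplying by $0$ or $2$.
Passing from $u$ to $\sigma(u)$ replaces each difference $t$ by
\[
\sigma(u(A)) - \sigma(u(A) - t) = \min(t,\tau),
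\qquad \mbox{where } \tau = \sigma(u(A)).
\]
If some $\delta_i \geq \tau$, then the new right side is at least $\tau$, and the
new left side is at most $\tau$. Otherwise the right side is unchanged and the
left side does not increase.
\qed

\begin{lemma}
\label{l:lower}
If $\cW$ is non-negative, then $\displaystyle 2 J_D(\cW) \geq \frac{1}{K+2}$.
\end{lemma}
{\bf Proof:} Let $X = 2|S| - K$. This is a sum of $K$ independent random signs, so
$\E[X]=0$ and $\E[X^2]=K$. When Lemma~\ref{l:differences} is summed over all $A$,
each $Y(B)$ appears on the right $|B|$ times with a plus sign and $K-|B|$ times
with a minus sign. Therefore
\begin{equation}
\label{e:averaged}
\E[Y(S) - Y(\emptyset)] \leq \E[X \, Y(S)].
\end{equation}
Rearranging this with $\E[X]=0$, and then using Cauchy--Schwarz and
(\ref{e:criterion}), we get
\begin{align*}
1 & \leq \E \bigl[ 1 \cdot Y(\emptyset) + (X-1)(Y(S)-1) \bigr] \\
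  & \leq \sqrt{\E[1 + (X-1)^2]} \; \sqrt{\E[Y(\emptyset)^2 + (Y(S)-1)^2]}
    \; = \; \sqrt{K+2} \, \sqrt{2 J_D(\cW)}.
\end{align*}
\qed

\noindent
{\bf Proof} (of Theorem~\ref{t:main}): For $K \geq 2$ we have
$2^K + 1 \geq \frac54 (K+2)$. So Lemma~\ref{l:upper} gives
\[
2 J_D(\cWor) < \frac{4}{5(K+2)} + \frac{1}{5(K+2)} = \frac{1}{K+2},
\]
and by Lemma~\ref{l:lower} every non-negative network is strictly worse than
$\cWor$.
\qed

This completes the proof of Theorems~8 and~17 of \cite{HL18}. The next two
subsections go beyond those theorems.

\subsection{The case of narrow networks}
\label{s:narrow}

The width was needed above because $\cWor$ pays for the dropout at its hidden
nodes, while Lemma~\ref{l:lower} charges its competitors only for the dropout at
their inputs. Charging them at every layer removes the assumption.

\begin{theorem}
\label{t:narrow}
If $K \geq 4$ then, for all $d \geq 2$ and all $n \geq 1$, every minimizer of the
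dropout criterion for $P_{({\bf 1},1)}$ has a negative weight.
\end{theorem}

Write $a = \E[Y(\emptyset)]$ and $\mu = \E[Y(S)]$, so that (\ref{e:criterion})
becomes
\begin{equation}
\label{e:bias.variance}
2 J_D(\cW) = a^2 + (1-\mu)^2 + \Var(Y(\emptyset)) + \Var(Y(S)).
\end{equation}
For $v>0$, let
\[
g(v) \defeq \min_{a,\mu} \left( a^2 + (1-\mu)^2 + v (\mu-a)^2 \right)
 = \frac{v}{1+2v};
\]
the minimum is at $a = 1-\mu = v/(1+2v)$. The function $g$ is strictly increasing.
We will compare both kinds of network with $g(v_+)$, where
$v_+ \defeq (1+1/K)\, m - 1$.

\begin{lemma}
\label{l:narrow.upper}
If $K \geq 4$, then some network $\cW$ has $2 J_D(\cW) < g(v_+)$.
\end{lemma}
{\bf Proof:} Take $\cWor$, but let $c$ and the output bias $b$ be arbitrary, so
that $Y(A) = b - cZ\,\ind_{A=\emptyset}$. With $\eps = 2^{-K}$ we have $a = b-c$
and $\mu = b - c\eps$, so every pair $(a,\mu)$ can be obtained. The two variances
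in (\ref{e:bias.variance}) add up to
\[
c^2 (m-1) + c^2 (\eps m - \eps^2) = v_- (\mu-a)^2,
\qquad \mbox{where} \qquad
v_- \defeq \frac{(1+\eps) m - (1+\eps^2)}{(1-\eps)^2} > 0.
\]
The best $b$ and $c$ therefore give $2J_D(\cW) = g(v_-)$. Since $\eps \leq 1/8$,
we have $(1+4\eps)(1-\eps)^2 \geq (1+4\eps)(1-2\eps) \geq 1+\eps$. Since
$K \geq 4$, we have $4 \eps \leq 1/K$. Thus $v_- < (1+4\eps)m - 1 \leq v_+$.
\qed

\begin{lemma}
\label{l:narrow.lower}
If $\cW$ is non-negative, then $2 J_D(\cW) \geq g(v_+)$.
\end{lemma}
{\bf Proof:} Let $f(A) = \E[Y(A)]$. Monotonicity, (\ref{e:averaged}), $\E[X]=0$ and
Cauchy--Schwarz give
\begin{equation}
\label{e:one.layer}
0 \leq \E[f(S)] - f(\emptyset) \leq \E[X f(S)] \leq \sqrt{K \, \Var(f(S))}.
\end{equation}
The proof of (\ref{e:averaged}) applies to non-negative networks with any number
of inputs and any number of hidden layers, including none. We will use
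(\ref{e:one.layer}) with each layer of $\cW$ in the role of the inputs.

Call the inputs layer $0$, and let $n_j$ be the number of nodes in layer $j$. Let
$M_j$ be the conditional expectation of $Y(S)$ given the dropout in layers
$0,\ldots,j-1$, so that $M_0 = \mu$ and $M_d = Y(S)$. For $j<d$, let $a_j$ be the
expected output when all of layer $j$ is dropped. This does not depend on the
input or on the dropout below layer $j$. On the all-zeros input, layer $j$ passes
on non-negative values, and replacing them by zeros cannot increase the output.
Hence $a_j \leq a \leq \mu$.

Now present the all-ones input and fix the dropout below layer $j$. This fixes the
values $h_i \geq 0$ that the nodes of layer $j$ have before their own dropout.
Absorbing each $h_i$ into the weights leaving its node turns layers $j,\ldots,d$
into a non-negative network with $n_j$ inputs, all equal to $1$. For that network,
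$f(S)$, $\E[f(S)]$ and $f(\emptyset)$ are $M_{j+1}$, $M_j$ and $a_j$. So, by
(\ref{e:one.layer}), the conditional variance of $M_{j+1}$ is at least
$(M_j-a_j)^2/n_j$. The law of total variance then gives
\[
\Var(M_{j+1}) \geq \Var(M_j) + \frac{\E[(M_j - a_j)^2]}{n_j}
 \geq \Var(M_j) + \frac{\Var(M_j) + (\mu-a)^2}{n_j}.
\]
Thus $\Var(M_j) + (\mu-a)^2$ starts at $(\mu-a)^2$ and grows by a factor of at
least $1+1/n_j$ at layer $j$. These factors multiply to $1+v_+$, so
$\Var(Y(S)) \geq v_+ (\mu-a)^2$. Substituting into (\ref{e:bias.variance}) proves
the lemma.
\qed

Theorem~\ref{t:narrow} follows from Lemmas~\ref{l:narrow.upper}
and~\ref{l:narrow.lower}.

\subsection{More general dropout probabilities and implications}
\label{s:general}

Suppose that each node is kept, and multiplied by $1/p$, with probability
$p \in (0,1)$, and let $q = 1-p$. The calculation in Lemma~\ref{l:upper} goes
through with $q^K$ in place of $2^{-K}$ and $m = (1+\frac{q}{pn})^{d-1}$.
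Lemma~\ref{l:differences} is unchanged. Since
$\Pr(S = B \cup \{i\}) = \frac{p}{q} \Pr(S=B)$ for $i \notin B$, inequality
(\ref{e:averaged}) holds with $X = |S| - \frac{p}{q}(K-|S|)$, which has mean $0$
and variance $Kp/q$. So, for every non-negative $\cW$ of any width, and every
$K \geq 2$,
\[
\lim_{n \rightarrow \infty} 2 J_D(\cWor)
 = \frac{1}{1 + (1+p/q)^K}
 < \frac{1}{1 + (1+Kp/q)}
 \leq 2 J_D(\cW).
\]
Hence sufficiently wide networks need negative weights at every dropout
probability, and the gap is the one in Bernoulli's inequality.

Returning to $p=1/2$, we can also identify an optimal non-negative network. Use
weights $1/K$ into the first hidden layer, $1/n$ into the other hidden layers, and
$c/n$ into the output. Let the output have bias $b$ and let the other biases be
$0$. Then $Y(A) = b + 2cZ|A|/K$, so $a=b$, $\mu = b+c$, and the variances in
(\ref{e:bias.variance}) add up to $v_+ c^2$. Choosing $b = v_+/(1+2v_+)$ and
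$c = 1/(1+2v_+)$ attains the bound of Lemma~\ref{l:narrow.lower}. As
$n \rightarrow \infty$ we have $g(v_+) \rightarrow 1/(K+2)$, so the constant in
Lemma~\ref{l:lower} cannot be improved.

\section{Conclusions}
\label{s:conclusions}

On the data of Helmbold and Long, dropout at the inputs turns the problem of
fitting two examples into the problem of fitting OR. With negative weights, one
kind of hidden node is enough to do this. Without them, the best that a network
can do is to average its inputs, making no use of its non-linearity. In wide
networks the comparison comes down to $2^K+1 > K+2$, and with four or more inputs
the negative weights win at every width and depth.

\small

\normalsize

\appendix
\section{Table of Notation}

\begin{tabular}{| c | l |}
\hline
Notation & Meaning \\ \hline
$K$, $n$, $d-1$ & numbers of inputs, of nodes per hidden layer, and of hidden layers \\
$\sigma(z)$ & $\max(0,z)$ \\
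$\ind_{A = \emptyset}$ & $1$ if $A$ is empty, and $0$ otherwise \\
$J_D(\cW)$ & expected square loss of $\cW$ on $P_{({\bf 1},1)}$ under dropout \\ \hline
$S$, $X$ & the random set of kept inputs, and $2|S|-K$ \\
$Y(A)$ & output on the all-ones input when the kept inputs are $A$ \\
$\cWor$ & the explicit network with negative weights \\
$Z$, $m$ & the factor due to hidden dropout in $\cWor$, and its second moment \\ \hline
$a$, $\mu$ & mean outputs on the all-zeros and all-ones inputs \\
$g(v)$, $v_+$ & $v/(1+2v)$, and $(1+1/K)m-1$ \\ \hline
\end{tabular}

\end{document}
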